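\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the limits of sub-exponential weightings\\ for nonlinear feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integral-quadratic-constraint test of Su, Zhao and Khong gives a discrete-time nonlinear feedback system a finite gain in an exponentially weighted $\ell_2$ norm. We determine which log-concave sub-exponential weights $\sigma$ can be added to this norm without changing the test. The answer is a dichotomy, decided by $\sup_n\sum_{k\le n}\sigma_n^2/(\sigma_k\sigma_{n-k})^2$. If this quantity is finite, stability implies $\sigma$-weighted stability for a rational plant and any uncertainty that is the sum of a rational system and a Lipschitz system whose memory has finite weighted norm. If it is infinite, the weighted small-gain threshold cannot be raised at all. Namely, for every $\epsilon>0$ there is a scalar infinite-dimensional filter, with gain at most $\epsilon$ and $\sigma$-weighted gain at most $1+\epsilon$, whose loop with the absolute value has an impulse response of infinite $\sigma$-weighted energy. The weight $(1+k)^\alpha$ is of the first kind exactly when $\alpha>1/2$, although scalar linear time-invariant loops admit every $\alpha>0$.
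\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} input-output stability theorem says that signals are square summable, but not how quickly they decay. The usual remedy is to apply the theorem to weighted signals. Exponential weights are convenient because they turn a linear time-invariant (LTI) system into another LTI system, so that frequency-domain tests remain available. This is how rates are extracted from integral quadratic constraints (IQCs)~\cite{MR} in~\cite{LRP,HS,BLPR}. Su, Zhao and Khong~\cite{SZK} combined such weights with soft IQCs and a gap homotopy. Their main theorem concerns a rational plant $G$ and a nonlinear uncertainty $\Delta$, both possibly unbounded, and its proof gives the loop a finite gain in the $\ell_2$ norm with weight $\rho^{-k}$. They close by proposing other weightings, aimed at sub-exponential and super-exponential rates.

Super-exponential weights are easily ruled out for nonzero strictly causal plants (Remark~\ref{rem:super}). A sub-exponential weight $\sigma$, used alone or multiplied by $\rho^{-k}$, is the natural choice when $\Delta$ has a long memory. It could be handled in two ways. One could impose the IQCs on the $\sigma$-weighted systems, but the weighted plant is then time-varying and the frequency-domain test is lost. Alternatively, since $\sigma_{k+1}/\sigma_k\to1$, one could keep the test unchanged and ask only that the memory of $\Delta$ decay fast enough for $\sigma$.

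This note finds exactly how far the second, much stronger, extension goes among log-concave weights. It is valid if
\begin{equation}\label{eq:C}
C_\sigma:=\sup_{n\ge0}\sum_{k=0}^n\frac{\sigma_n^2}{\sigma_k^2\sigma_{n-k}^2}
\end{equation}
is finite. For every other weight it fails, and it fails as soon as the weighted loop gain is allowed to exceed one, however small the unweighted loop gain may be. Thus the weighted small-gain condition is either redundant or sharp, and no weight lies in between.

The closest earlier results are linear. That a stable convolution loop inherits the decay of its kernel is a classical consequence of Gelfand theory~\cite{CNW,GLS}, and $C_\sigma<\infty$ is the known condition for the weighted $\ell_2$ space to be a convolution algebra~\cite{KL}. When $\sum_k\sigma_k^{-2}<\infty$, Aleman, Hartz, McCarthy and Richter~\cite[Proposition~1.5]{AHMR} proved, in the language of multipliers, that scalar LTI loops inherit $\sigma$ exactly when this space is an algebra. A weight of Salas~\cite{Salas} shows that it need not be one. For such weights, only the sharp constants in our counterexample are new. The main case here is $\sum_k\sigma_k^{-2}=\infty$. It includes $(1+k)^\alpha$ with $\alpha\le1/2$, where scalar LTI loops never fail and the obstruction is nonlinear.

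On the nonlinear side, Sun~\cite{Sun} proved a Wiener lemma for strictly monotone, continuously differentiable maps. Our positive result needs only a finite closed-loop gain, which is what a soft IQC delivers. Its proof is a causal version of the cut-off argument of Sj\"ostrand~\cite{Sj}. The sub-exponential rates obtained from IQCs in~\cite{FRMP} are of a different kind, as they bound objective values in convex optimisation.

We prove the following.
\begin{itemize}
\item If $C_\sigma<\infty$, every stable loop with a rational plant inherits $\sigma$, provided that $\Delta$ is a rational system plus a Lipschitz system whose memory has finite $\sigma$-weighted norm (Theorem~\ref{th:pos}).
\item If $C_\sigma=\infty$, a loop made of one scalar filter and one rectifier fails to inherit $\sigma$, with gain at most $\epsilon$ and weighted gain at most $1+\epsilon$ (Theorem~\ref{th:neg}). This is the main result.
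\item For $(1+k)^\alpha$ with $\alpha<1/2$, if the weighted gain is only required to be finite, the exponent that survives in closed loop can be arbitrarily small (Theorem~\ref{th:exp}).
\end{itemize}
The filters in the counterexamples are infinite-dimensional, as~\cite[Theorem~1]{SZK} allows the uncertainty to be. Failure to inherit $\sigma$ refers to the weighted energy, not to the weaker pointwise bound $O(1/\sigma_k)$.

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:pos} and~\ref{sec:neg} prove the two sides of the dichotomy, Section~\ref{sec:ex} applies it to common weights, and Section~\ref{sec:poly} treats the loss of the exponent. Section~\ref{sec:con} lists some open points.

\section{Notation and preliminaries}\label{sec:not}

Signals are real sequences indexed by $k\ge0$, and $\|x\|$ is the $\ell_2$ norm. The scalar signal $|x|$ has entries $|x_k|$, the Euclidean norms of the samples. Inequalities between scalar signals hold entrywise. The operator $P_\tau$ keeps the samples with $k\le\tau$, and $Q_S:=I-P_{S-1}$ keeps those with $k\ge S$.

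A scalar signal is identified with the power series $\sum_kx_k\zeta^k$ in the delay $\zeta=z^{-1}$. Hence $1$ is the unit impulse, a polynomial is a finitely supported signal, and \emph{the product of two signals is their convolution}.

\subsection{Open-loop systems}

A causal LTI system is identified with its impulse response $h$. Its $\ell_2$ gain is $\|h\|_\infty:=\sup_{|\zeta|<1}|h(\zeta)|$, whereas $\|h\|$ is its norm as a signal. The proper real-rational transfer functions, stable or not, form the set $\mathcal R$. A system $\Gamma$ has \emph{memory profile} $\lambda\ge0$ if $\Gamma0=0$ and
\[
|(\Gamma x-\Gamma x')_t|\le\sum_{k=0}^t\lambda_k|x_{t-k}-x'_{t-k}|\qquad\text{for all }x,x',t.
\]
Such a system is causal and may be time-varying. A static Lipschitz map $\phi$ with $\phi(0)=0$, followed by an LTI system $H$, has a profile proportional to $|H|$. For $\rho\in(0,1]$, set $(\rho_\pm x)_k=\rho^{\pm k}x_k$ and $\Gamma_\rho=\rho_-\Gamma\rho_+$, as in~\cite{SZK}.

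\subsection{Closed-loop systems}

The feedback system $[G,\Delta]$ is
\begin{equation}\label{eq:loop}
y=Gu,\qquad w=\Delta v,\qquad v=y+d_1,\qquad u=w+d_2 .
\end{equation}
Throughout, \emph{well-posed} means that each $(d_1,d_2)$ gives a unique solution, which depends causally on it.

\begin{definition}
A well-posed $[G,\Delta]$ is \underline{stable}, with gain $\kappa$, if for all $d_1,d_2$ and $\tau$,
\begin{equation}\label{eq:stab}
\|P_\tau(u,y,v,w)\|\le\kappa\|P_\tau(d_1,d_2)\| .
\end{equation}
\end{definition}

The hypotheses of~\cite[Theorem~1]{SZK} on $G\in\mathcal R$ and a set $\mathbf\Delta$ at rate $\rho$ are as follows. All the loops are well-posed. The systems $\Delta_\rho$ form a set that is path-connected in the directed gap from one that stabilises $G_\rho$. Finally, one multiplier $\Pi$ defines an IQC for every $\Delta_\rho$ and the strict complementary IQC for $G_\rho$. It is shown there that every $[G_\rho,\Delta_\rho]$ is then stable, and we use nothing more.

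\section{Main results}

We first specify the weights, collect their elementary properties, and quote one result from function theory.

\begin{definition}
A \underline{weight} is a positive sequence $\sigma$ with $\sigma_0=1$ and $\sigma_k\to\infty$ whose ratios $\sigma_{k+1}/\sigma_k$ are non-increasing and tend to $1$. The weighted norm of a signal and the \underline{$\sigma$-gain} of a system are
\[
\|x\|_\sigma^2:=\sum_k\sigma_k^2|x_k|^2,\qquad g_\sigma(\Gamma):=\sup_{0<\|x\|_\sigma<\infty}\frac{\|\Gamma x\|_\sigma}{\|x\|_\sigma}.
\]
A well-posed $[G,\Delta]$ is \underline{$\sigma$-stable} if \eqref{eq:stab} holds for some $\kappa$ with $\|\cdot\|_\sigma$ on both sides.
\end{definition}

If $[G_\rho,\Delta_\rho]$ is $\sigma$-stable and $\|\rho_-(d_1,d_2)\|_\sigma<\infty$, then the signals in \eqref{eq:loop} are $o(\rho^k/\sigma_k)$.

\begin{remark}\label{rem:super}
Let $G\ne0$ be LTI and strictly causal, with first nonzero coefficient $G_j$, and let $\Delta$ be causal with $\Delta0=0$. An impulse $\xi$ applied at $d_2$ at time $k$ produces $y_{k+j}=G_j\xi$. A finite gain in the norm weighted by a positive sequence $\nu$ therefore forces $\sup_k\nu_{k+j}/\nu_k<\infty$. Hence $\nu$ cannot grow super-exponentially.
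\end{remark}

For a weight $\sigma$, define
\[
\sigma^S_k:=\frac{\sigma_{k+S}}{\sigma_S},\qquad \Omega(k,n):=\frac{\sigma_{k+n}}{\sigma_k\sigma_n}=\frac{\sigma^n_k}{\sigma_k}.
\]

\begin{lemma}\label{lem:basic}
Let $\sigma$ be a weight and let $S\ge T\ge0$ be integers.
\begin{itemize}
\item[(i)] The sequence $\sigma^S$ is a weight, $\sigma_k/\sigma_S\le\sigma^S_k\le\sigma_k$, and $\sigma^S_k\to1$ as $S\to\infty$. The function $\Omega$ is non-increasing in each argument, and $\Omega(T,T)\to0$ as $T\to\infty$.
\item[(ii)] $\|Q_Tx\|_{\sigma^S}\le\Omega(T,T)\|x\|_\sigma$ and $\|h(P_{T-1}x)\|_\sigma\le\sqrt T\,\|h\|_\sigma\|x\|_\sigma$.
\item[(iii)] The $\sigma$-gain of a polynomial $h$ on signals vanishing before time $S$ is $g_{\sigma^S}(h)$. It is at least $\|h\|_\infty$, and tends to $\|h\|_\infty$ as $S\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The number $\sigma^S_k$ is a product of $k$ consecutive ratios, so it decreases to $1$ as $S$ grows. Also, $\Omega$ is symmetric, and $\Omega(T,T)\le\Omega(k,T)\to1/\sigma_k$ for each fixed $k$. This proves (i). Part (ii) follows from (i), the bound $\|\zeta^kh\|_\sigma\le\sigma_k\|h\|_\sigma$, and the Cauchy--Schwarz inequality.

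For (iii), note that $\|\zeta^Sx\|_\sigma=\sigma_S\|x\|_{\sigma^S}$. This identifies the gain, and delaying a fixed polynomial $x$ indefinitely gives the lower bound. With $\theta=\sigma^S$ we have $1\le\theta_t/\theta_{t-k}\le\theta_k$. Comparing the matrices $(h_{t-s}\theta_t/\theta_s)$ and $(h_{t-s})$ then gives $g_\theta(h)\le\|h\|_\infty+\sum_k|h_k|(\theta_k-1)$.
\end{proof}

Since $1/\sigma_k\le\Omega(k,n-k)$ always, and $\Omega(k,n-k)\le\Omega(k,k)$ for $k\le n/2$,
\begin{equation}\label{eq:sandwich}
\sum_k\sigma_k^{-2}\le C_\sigma\le2\sum_k\sigma_{2k}^2/\sigma_k^4 .
\end{equation}

\begin{proposition}[\cite{Kaluza,AHMR}]\label{prop:pick}
Let $\theta$ be a weight.
\begin{itemize}
\item[(i)] There are $b_k\ge0$ such that $\theta_t^{-2}=\sum_{k=1}^tb_k\theta_{t-k}^{-2}$ for all $t\ge1$.
\item[(ii)] If $\|f\|_\theta\le1$, there are complex power series $\Phi,\Psi$, each of $\theta$-gain at most $1$ on complex signals, such that $\Psi_0=0$ and $\Phi=(1-\Psi)f$.
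\end{itemize}
\end{proposition}

Part (i) is Kaluza's theorem for the log-convex sequence $\theta_k^{-2}$. It says that the power series with finite norm $\|\cdot\|_\theta$ form a complete Pick space on the unit disc, normalised at $0$~\cite[Theorem~2.1]{AHMR}. Part (ii) is~\cite[Theorem~1.1]{AHMR} for that space.

\subsection{Sub-exponential stability}\label{sec:pos}

The first theorem shows that no new stability test is needed when $C_\sigma$ is finite. Both open-loop systems may be unbounded.

\begin{theorem}\label{th:pos}
Let $\sigma$ be a weight with $C_\sigma<\infty$. Let $G,K\in\mathcal R$ and $\Delta=K+\Gamma$, where $\Gamma$ has a memory profile $\lambda$ with $\|\lambda\|_\sigma<\infty$. If $[G,\Delta]$ is stable with gain $\kappa$, then it is $\sigma$-stable, with a gain depending only on $\sigma,G,K,\lambda$ and $\kappa$.
\end{theorem}

The proof rests on one lemma. Note that $\|\lambda\|_1:=\sum_k\lambda_k$ is finite by \eqref{eq:sandwich}.

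\begin{lemma}\label{lem:local}
Let $C_\sigma<\infty$, and let $F$ have a profile $\lambda$ with $\|\lambda\|_\sigma<\infty$. If $\|P_\tau x\|\le\gamma\|P_\tau Fx\|$ for all $x,\tau$, then $\|P_\tau x\|_\sigma\le\gamma'\|P_\tau Fx\|_\sigma$ for all $x,\tau$, where $\gamma'$ depends only on $\sigma,\lambda,\gamma$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and \eqref{eq:C} give $\|hx\|_\sigma\le C_\sigma^{1/2}\|h\|_\sigma\|x\|_\sigma$. Replacing $x$ by $\zeta^Sx$ shows that, for every $S$ and $\theta=\sigma^S$,
\begin{equation}\label{eq:alg}
\|hx\|_\theta\le C_\sigma^{1/2}\|h\|_\sigma\|x\|_\theta .
\end{equation}
By causality we may assume $x=P_\tau x$. Put $f=P_\tau Fx$. For $a\ge0$, the signal $FQ_ax$ vanishes before time $a$, and $|FQ_ax-Fx|\le\lambda|P_{a-1}x|$. Apply the hypothesis to $Q_ax$ and split $\lambda$ at a lag $M$. With $\lambda'=Q_M\lambda$, this gives
\[
\gamma^{-1}\|Q_ax\|\le\|Q_af\|+\|\lambda\|_1\Big(\sum_{a-M\le k<a}|x_k|^2\Big)^{1/2}+\big\|Q_a(\lambda'|x|)\big\| .
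\]
Let $c_0=1$ and $c_a=\theta_a^2-\theta_{a-1}^2$ for $a\ge1$. Then $\sum_ac_a\|Q_ax\|^2=\|x\|_\theta^2$ for every signal, and $\sum_{a=k+1}^{k+M}c_a\le(\theta_M^2-1)\theta_k^2$. Minkowski's inequality with the masses $c_a$, together with \eqref{eq:alg}, yields
\[
\gamma^{-1}\|x\|_\theta\le\|f\|_\theta+\Big(\|\lambda\|_1(\theta_M^2-1)^{1/2}+C_\sigma^{1/2}\|\lambda'\|_\sigma\Big)\|x\|_\theta .
\]
Choose $M$, and then $S$, so that the bracket is at most $1/(2\gamma)$. By Lemma~\ref{lem:basic}(i), $\gamma'=2\gamma\sigma_S$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Write $G=M_G^{-1}N_G$ as a left coprime fraction of matrix polynomials in $\zeta$, with a polynomial B\'ezout identity $M_GX_G+N_GY_G=I$. Since $G$ is proper, $M_G(0)$ is invertible. Do the same for $K$, and define
\[
F(v,w):=\big(M_Gv-N_Gw,\ M_K(w-\Gamma v)-N_Kv\big).
\]
This system has a profile of finite $\sigma$-norm. For arbitrary $(v,w)$, let $(e_1,e_2)=F(v,w)$ and
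\[
y=v-X_Ge_1,\quad u=w+Y_Ge_1,\quad v'=v+Y_Ke_2,\quad w'=w-X_Ke_2+\Gamma v'-\Gamma v .
\]
The B\'ezout identities give $y=Gu$ and $w'=\Delta v'$. Thus $(u,y,v',w')$ solves \eqref{eq:loop} with $d_1=v'-y$ and $d_2=u-w'$. As $\|\lambda\|_1<\infty$, the truncated norms of $d_1$, $d_2$, $v'-v$ and $w'-w$ are at most a fixed multiple of $\|P_\tau(e_1,e_2)\|$. By \eqref{eq:stab}, $F$ satisfies the hypothesis of Lemma~\ref{lem:local}.

Every solution of \eqref{eq:loop} has $F(v,w)=(M_Gd_1+N_Gd_2,0)$, and polynomials have finite $\sigma$-gain. Lemma~\ref{lem:local} therefore bounds $v$ and $w$ in the weighted norm. The bounds on $y=v-d_1$ and $u=w+d_2$ follow.
\end{proof}

If $\lambda$ is finitely supported, one can take $\lambda'=0$ in Lemma~\ref{lem:local}, and $C_\sigma$ plays no role. Stable Lurye systems with a rational plant and a Lipschitz nonlinearity therefore inherit every weight. Any obstruction must come from long memory.

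\subsection{Sharpness of the weighted small-gain condition}\label{sec:neg}

Let $G=1$ and $\Delta v=H|v|$, with $H$ scalar and strictly causal. This loop is well-posed. Its \emph{impulse response} is the solution of
\begin{equation}\label{eq:rect}
v=H|v|+1 .
\end{equation}
By the small-gain theorem, the loop is stable if $\|H\|_\infty<1$ and $\sigma$-stable if $g_\sigma(H)<1$. The next theorem says that no amount of slack in the first condition raises the threshold in the second.

\begin{theorem}\label{th:neg}
Let $\sigma$ be a weight with $C_\sigma=\infty$. For every $\epsilon>0$ there is a real, scalar, strictly causal LTI system $H$ such that
\[
\|H\|_\infty\le\epsilon,\qquad g_\sigma(H)\le1+\epsilon,
\]
and the solution of \eqref{eq:rect} has $\|v\|_\sigma=\infty$.
\end{theorem}

The filter is a sum of polynomial stages, and three lemmas prepare its construction. The first shows that the weighted gains of the stages need not add up.

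\begin{lemma}\label{lem:glue}
Let $H_1,H_2,\dots$ be polynomials with $g_\sigma(H_j)\le g$. Let $I_1,I_2,\dots$ be disjoint finite intervals such that the sets $I_j+\operatorname{supp}H_j$ are also disjoint. Suppose that $H_j$ has $\sigma$-gain at most $2^{-j}\delta$ on signals supported before $I_j$, and also on signals supported after $I_j$. Then $H=\sum_jH_j$ satisfies $\|H\|_\infty\le\delta$ and $g_\sigma(H)\le g+2\delta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(iii) gives $\|H_j\|_\infty\le2^{-j}\delta$, so the series converges and $\|H\|_\infty\le\delta$. Let $x^j$ be the restriction of $x$ to $I_j$. The signals $H_jx^j$ have disjoint supports, so $\|\sum_jH_jx^j\|_\sigma\le g\|x\|_\sigma$. The remaining terms satisfy $\sum_j\|H_j(x-x^j)\|_\sigma\le2\delta\|x\|_\sigma$.
\end{proof}

The second lemma contains the nonlinear mechanism. A filter $V$ spreads a signal over a much later and longer interval, with random signs that keep its gain small. The rectifier erases the signs, and an averaging filter $h$ then recovers almost all of the energy. That random signs produce bounded convolution operators is known in the Dirichlet space~\cite{CSU}. Here we also need the constant to be one, and this comes from Proposition~\ref{prop:pick}(ii).

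\begin{lemma}\label{lem:relay}
Suppose $\sum_k\sigma_k^{-2}=\infty$. For every integer $S\ge1$ and $\eta\in(0,1)$, there are real polynomials $V$ and $h\ge0$ such that
\begin{itemize}
\item[(i)] $V$ has no terms of degree below $S$, and $\|Vx\|_\sigma\le\|x\|_{\sigma^S}$ for all $x$;
\item[(ii)] $\|h\|\le\eta$, and $\|hx\|\le\|x\|_\sigma$ for all $x$;
\item[(iii)] $\big\|h\,|Vp|\big\|\ge(1-\eta)\|p\|$ for every $p$ supported in $[0,S)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu=\eta/5$ and $\theta=\sigma^S$. By Lemma~\ref{lem:basic}(i) applied to $\theta$, there is $B\ge S$ with $\theta_{2B}/\theta_B^2\le\mu^2/2$.

Firstly, we construct $h$. Let $h=c\sum_{k=0}^{2L-1}\zeta^{Bk}$, where $c>0$ makes the supremum of $\|hx\|/\|x\|_\sigma$ over series $x$ in $\zeta^B$ equal to $1$. Consider $x=\sum_{k<L}\sigma_{Bk}^{-2}\zeta^{Bk}$, and let $m=\sum_{k<L}\sigma_{Bk}^{-2}=\|x\|_\sigma^2$. At least $L$ coefficients of $hx$ equal $cm$. Hence $Lc^2m^2\le m$, and $\|h\|^2=2Lc^2\le2/m$. Since $\sigma$ is increasing and $\sum\sigma_k^{-2}=\infty$, we have $m\to\infty$ as $L\to\infty$. Fix $L$ so that $\|h\|\le\mu$.

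A general signal can be written as $x=\sum_{i<B}\zeta^ix^{(i)}$, with each $x^{(i)}$ a series in $\zeta^B$. Then
\[
\|hx\|^2=\sum_i\|hx^{(i)}\|^2\le\sum_i\|x^{(i)}\|_\sigma^2\le\|x\|_\sigma^2,
\]
which proves (ii).

As $h\ge0$, there is a polynomial $\nu\ge0$ in $\zeta^B$ with $\|\nu\|_\sigma=1$ and $\|h\nu\|\ge1-\mu$. Its coefficients are at most $1$, so deleting its terms of degrees $0$ and $B$ lowers $\|h\nu\|$ by at most $2\mu$. After doing this and renormalising, we have
\begin{equation}\label{eq:nu}
\nu\ge0,\qquad \operatorname{supp}\nu\subset\{2B,3B,\dots\},\qquad\|\nu\|_\sigma=1,\qquad\|h\nu\|\ge1-3\mu .
\end{equation}

Secondly, we construct $V$. Let $f=\sigma_S\sum_n\pm\nu_n\zeta^{n-S}$, with independent uniform signs. The numbers $a_n=\theta_n|f_n|$ satisfy $\sum_na_n^2=\|f\|_\theta^2=1$. Products of signs over distinct pairs of indices are orthonormal. With $\langle\cdot,\cdot\rangle_\theta$ the inner product of $\|\cdot\|_\theta$, it follows that
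\[
\mathbb E\sum_{k\ge1}\theta_k^{-2}\langle\zeta^kf,f\rangle_\theta^2
=\sum_{k\ge1}\sum_n\Big(\frac{\theta_{n+k}}{\theta_n\theta_k}\Big)^2a_n^2a_{n+k}^2\le\Big(\frac{\mu^2}2\Big)^2,
\]
because every nonzero term has $n\ge B$ and $k\ge B$. Fix signs for which the sum on the left is at most this bound, and take $\Phi,\Psi$ from Proposition~\ref{prop:pick}(ii). Both have $\theta$-norm at most $1$, since $\|1\|_\theta=1$. As $\Psi_0=0$, the Cauchy--Schwarz inequality gives
\[
|\langle\Psi f,f\rangle_\theta|=\Big|\sum_{k\ge1}\Psi_k\langle\zeta^kf,f\rangle_\theta\Big|\le\mu^2/2 .
\]
Since $\Phi=f-\Psi f$, we obtain $\|\Phi-f\|_\theta^2\le2-2\operatorname{Re}\langle\Phi,f\rangle_\theta\le\mu^2$.

The $\theta$-gain is unchanged by conjugating the coefficients and by rotating $\zeta$. By averaging, it is not increased by taking real parts of the coefficients, by keeping only the degrees congruent to $-S$ modulo $B$, or by taking a Fej\'er mean. The first two operations do not increase the distance to $f$, and Fej\'er means converge in norm. We may thus assume that $\Phi$ is a real polynomial supported on that residue class, with $g_\theta(\Phi)\le1$ and $\|\Phi-f\|_\theta\le2\mu$.

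Set $V=\zeta^S\Phi/\sigma_S$. Then $\|Vx\|_\sigma=\|\Phi x\|_\theta\le\|x\|_\theta$, which proves (i).

Finally, $V$ is a polynomial in $\zeta^B$ with $\big\||V|-\nu\big\|_\sigma\le2\mu$. By (ii) and \eqref{eq:nu}, $\big\|h|V|\big\|\ge1-5\mu$. If $p$ is supported in $[0,S)$, its shifts by multiples of $B$ do not overlap. Hence $|Vp|=|V|\,|p|$ and $\big\|h|Vp|\big\|=\big\|h|V|\big\|\,\|p\|$, which proves (iii).
\end{proof}

The third lemma covers the remaining weights, for which positive filters suffice.

\begin{lemma}\label{lem:renew}
Suppose $\sum_k\sigma_k^{-2}<\infty$ and $C_\sigma=\infty$. For all $\chi>1$ and $\eta>0$, there are an integer $J\ge1$ and a polynomial $R\ge0$ with $R_0=0$ such that $g_\sigma(R)\le\chi$, $\|R\|_\sigma\le\eta$ and $\|R^J\|_\sigma\ge1/\eta$.
\end{lemma}

\begin{proof}
For $n\ge1$, put $r=\sigma_n/\sigma_{n-1}$ and $m=\sum_{k=0}^nr^{2k}\sigma_k^{-2}$. If $N\in\{2n,2n+1\}$ and $k\le n$, then $\sigma_N/\sigma_{N-k}\le r^k$. Hence $\sum_{k\le N}\Omega(k,N-k)^2\le2m$. As $C_\sigma=\infty$, we can make $m$ arbitrarily large by the choice of $n$.

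Take $b_k$ from Proposition~\ref{prop:pick}(i) for $\sigma$, and define
\[
D=\sum_{k=1}^nb_kr^{2k}\zeta^k,\qquad E=\sum_{k=1}^nb_kr^k\zeta^k,
\]
so that $(E^i)_k=r^{-k}(D^i)_k$. Since $\sigma_n/\sigma_{n-k}\ge r^k$, the recursion for $b_k$ at $t=n$ gives $\sum_kD_k\le1$. By the Cauchy--Schwarz inequality and the same recursion,
\[
\sigma_t^2(Ex)_t^2\le\Big(\sigma_t^2\sum_{k\le t}b_k\sigma_{t-k}^{-2}\Big)\sum_{k\le t}D_k\sigma_{t-k}^2x_{t-k}^2\le\sum_{k\le t}D_k\sigma_{t-k}^2x_{t-k}^2 .
\]
Summing over $t$ gives $g_\sigma(E)\le1$. The recursion also shows, by induction on $k$, that
\begin{equation}\label{eq:renew}
\sum_{i\ge0}(D^i)_k\le r^{2k}\sigma_k^{-2},\qquad\text{with equality for }k\le n .
\end{equation}
Let $\pi_i=\sum_{k\le n}(D^i)_k$. These numbers are non-increasing, satisfy $\pi_{i+j}\le\pi_i\pi_j$, and sum to $m$. Thus $m\le i\sum_{l\ge0}\pi_i^l$ for $i\ge1$, and so $\pi_i\ge1/2$ whenever $i\le m/2$.

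Put $J=\lfloor\sqrt{m/2}\rfloor$ and $R=(\chi/J)\sum_{i=1}^JE^i$. Then $g_\sigma(R)\le\chi$, and \eqref{eq:renew} gives
\[
\|R\|_\sigma^2=\frac{\chi^2}{J^2}\sum_k\frac{\sigma_k^2}{r^{2k}}\Big(\sum_{i=1}^J(D^i)_k\Big)^2\le\frac{\chi^2}{J^2}\sum_{i=1}^J\sum_k(D^i)_k\le\frac{\chi^2}J .
\]
On the other hand, $\chi^{-J}R^J$ is a convex combination of powers $E^i$ with $i\le m/2$. Therefore
\[
\chi^J/2\le\sum_{k\le n}r^k(R^J)_k\le\sqrt m\,\|R^J\|_\sigma\le\sqrt2\,(J+1)\|R^J\|_\sigma .
\]
Both required bounds hold once $m$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Let $\delta=\min\{\epsilon,1\}/40$, $\chi=1+32\delta\le2$ and $\eta_j=2^{-j}\delta$.

\emph{Case 1: $\sum_k\sigma_k^{-2}<\infty$.} Here $\|R\|_\infty\le(\sum_k\sigma_k^{-2})^{1/2}\|R\|_\sigma$ for every $R$. Let $s_1=0$. Given $s_j$, Lemma~\ref{lem:renew} provides a strictly causal polynomial $H_j\ge0$ such that
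\[
g_\sigma(H_j)\le\chi,\qquad\sqrt{s_j}\,\|H_j\|_\sigma\le\eta_j,\qquad\|H_j\|_\infty<\eta_j,
\]
and some power of $H_j$ has $\sigma$-norm at least $j$. Choose $t_j>s_j$ with $g_{\sigma^{t_j}}(H_j)\le\eta_j$, and set $I_j=[s_j,t_j)$ and $s_{j+1}=t_j+\deg H_j$. By Lemmas~\ref{lem:basic} and~\ref{lem:glue}, $H=\sum_jH_j$ has the stated gains. As $H\ge0$, the solution of \eqref{eq:rect} is $\sum_{i\ge0}H^i$. It dominates every power of every $H_j$, so its $\sigma$-norm is infinite.

\emph{Case 2: $\sum_k\sigma_k^{-2}=\infty$.} We use the following observation. If $H$ is a strictly causal polynomial with $\|H\|_\infty<1$, then $\|H_\rho\|_\infty<1$ for some $\rho<1$. Scaling commutes with the rectifier, so the solution of \eqref{eq:rect} decays exponentially and has finite $\sigma$-norm.

At the start of stage $j$, we are given an integer $S_{j-1}$, strictly causal polynomials $H_1,\dots,H_{j-1}$ with $\|H_i\|_\infty\le\eta_i$, and a polynomial $h^{(j)}\ge0$ such that
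\begin{equation}\label{eq:ind}
\|h^{(j)}x\|\le\|x\|_\sigma\ \text{ for all }x,\qquad 4\sqrt{S_{j-1}}\,\|h^{(j)}\|\le\eta_j .
\end{equation}
Let $\bar H=\sum_{i<j}H_i$, and let $v$ solve \eqref{eq:rect} for $\bar H$. Write
\[
h=h^{(j)},\qquad p=h|v|,\qquad\alpha_j=\|p\| .
\]
We begin with $S_0=0$, $\bar H=0$ and $h^{(1)}=1$, so that $\alpha_1=1$. We shall arrange that $\alpha_{j+1}\ge(1+2\delta)\alpha_j$.

Firstly, we define stage $j$. Let $c=\sum_kh_k\sigma_k$, and choose $T$ with $2c\,\Omega(T,T)\le\eta_j$. By Lemma~\ref{lem:basic} and dominated convergence, there is $S=S_j>T+S_{j-1}+\sum_{i<j}\deg H_i$ such that
\begin{gather}
\sigma^S_{T+\deg h}\le1+\delta,\qquad\|h\|_{\sigma^S}\le2\|h\|,\label{eq:S1}\\
g_{\sigma^S}(\bar H)\le2\delta,\qquad\|p\|_{\sigma^S}\le2\alpha_j,\qquad\|Q_Sp\|_\sigma+\|Q_Sv\|_\sigma\le\delta\alpha_j .\label{eq:S2}
\end{gather}
Apply Lemma~\ref{lem:relay} with this $S$ and $\eta=\eta_{j+1}/(4\sqrt S)\le\delta$. Call the resulting polynomials $V$ and $h^{(j+1)}$, so that \eqref{eq:ind} holds at stage $j+1$. Set
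\[
H_j=\chi Vh,\qquad I_j=[S_{j-1},S_j).
\]

Secondly, we bound the gains of $H_j$, using $\|H_jx\|_\sigma\le\chi\|hx\|_{\sigma^S}$, Lemma~\ref{lem:basic}(ii), \eqref{eq:ind} and \eqref{eq:S1}.
\begin{itemize}
\item[(a)] If $x$ vanishes before $T$, then $\|H_jx\|_\sigma\le2c\|x\|_{\sigma^S}\le\eta_j\|x\|_\sigma$. In particular, $\|H_j\|_\infty\le\eta_j$.
\item[(b)] If $x$ is supported before $T$, then $\|H_jx\|_\sigma\le\chi(1+\delta)\|hx\|\le\chi(1+\delta)\|x\|_\sigma$. With (a), this gives $g_\sigma(H_j)\le\chi+3\delta$.
\item[(c)] We have $\|H_j\|_\sigma\le4\|h\|$. Hence $\|H_jx\|_\sigma\le\eta_j\|x\|_\sigma$ if $x$ is supported before $S_{j-1}$.
\end{itemize}
Also, $I_j+\operatorname{supp}H_j\subset[S_j,S_{j+1})$ by the choice of $S_{j+1}$. Once all the stages are defined, Lemma~\ref{lem:glue} shows that $H=\sum_jH_j$ has $\|H\|_\infty\le\delta\le\epsilon$ and $g_\sigma(H)\le\chi+5\delta\le1+\epsilon$.

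Thirdly, we show that $\alpha_j$ grows. Let $v'$ solve \eqref{eq:rect} for $\bar H+H_j$. The difference $e=v'-v$ has finite $\sigma$-norm, vanishes before $S$, and satisfies
\[
e=\chi Vp+(\bar H+H_j)(|v'|-|v|).
\]
Since $\big||v'|-|v|\big|\le|e|$, (a) and \eqref{eq:S2} give $\|e-\chi Vp\|_\sigma\le3\delta\|e\|_\sigma$. As $\|\chi Vp\|_\sigma\le4\alpha_j$, it follows that $\|e\|_\sigma\le8\alpha_j$ and $\|e-\chi Vp\|_\sigma\le24\delta\alpha_j$.

Let $p'=P_{S-1}p$. By \eqref{eq:S2}, $\|p'\|\ge(1-\delta)\alpha_j$ and
\[
\|Q_Sv'-\chi Vp'\|_\sigma\le\|e-\chi Vp\|_\sigma+\|Q_Sv\|_\sigma+2\|Q_Sp\|_\sigma\le26\delta\alpha_j .
\]
Using $h^{(j+1)}\ge0$, and then Lemma~\ref{lem:relay}(ii) and (iii), we obtain
\begin{align*}
\alpha_{j+1}=\big\|h^{(j+1)}|v'|\big\|&\ge\big\|h^{(j+1)}|Q_Sv'|\big\|\ge\chi\big\|h^{(j+1)}|Vp'|\big\|-26\delta\alpha_j\\
&\ge\big(\chi(1-\delta)^2-26\delta\big)\alpha_j\ge(1+2\delta)\alpha_j .
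\end{align*}

Finally, let $v^\infty$ solve \eqref{eq:rect} for $H$. At stage $j$, the series $H-\bar H$ has no terms of degree below $S_j$, so $v^\infty$ agrees with $v$ before time $S_j$. By \eqref{eq:ind},
\[
\|v^\infty\|_\sigma\ge\big\|P_{S_j-1}(h^{(j)}|v^\infty|)\big\|=\|p'\|\ge(1-\delta)(1+2\delta)^{j-1}.
\]
This holds for every $j$, so $\|v^\infty\|_\sigma=\infty$.
\end{proof}

Theorems~\ref{th:pos} and~\ref{th:neg} settle the purely sub-exponential case. After scaling, they also say when the rate $\rho^k$ of~\cite{SZK} can be improved to $\rho^k/\sigma_k$ in the weighted $\ell_2$ sense.

\begin{corollary}\label{cor:main}
Let $\rho\in(0,1)$ and let $\sigma$ be a weight. Consider $G$ and $\mathbf\Delta$ satisfying the hypotheses of~\cite[Theorem~1]{SZK} at rate $\rho$. Let $\Delta\in\mathbf\Delta$ be a static Lipschitz map fixing $0$, followed by a causal LTI system $H$ with $g_\sigma(H_\rho)<\infty$.
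\begin{itemize}
\item[(i)] If $C_\sigma<\infty$, then $[G_\rho,\Delta_\rho]$ is $\sigma$-stable.
\item[(ii)] If $C_\sigma=\infty$, then for every $\epsilon\in(0,1)$ there is such a loop, with $G=1$, $\Pi=\operatorname{diag}(\epsilon^2,-1)$ and $g_\sigma(\Delta_\rho)\le1+\epsilon$, for which $[G_\rho,\Delta_\rho]$ is not $\sigma$-stable.
\end{itemize}
\end{corollary}

\begin{proof}
The impulse response of $H_\rho$ has finite $\sigma$-norm, and a multiple of $|H_\rho|$ is a profile of $\Delta_\rho$. Hence (i) is Theorem~\ref{th:pos} applied to $[G_\rho,\Delta_\rho]$.

For (ii), let $H_\rho$ be the filter of Theorem~\ref{th:neg}, $\Delta v=H|v|$ and $\mathbf\Delta=\{t\Delta:0\le t\le1\}$. Then $\Delta_\rho v=H_\rho|v|$ has gain at most $\epsilon<1$, which gives both IQCs. The loops are well-posed by strict causality, and the one with $t=0$ is stable. The path $t\mapsto t\Delta_\rho$ is continuous in the gap by~\cite[Proposition~3]{SZK}.
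\end{proof}

\subsection{Illustrative examples}\label{sec:ex}

\begin{example}
If $\sigma_{2k}/\sigma_k$ is bounded, \eqref{eq:sandwich} shows that $C_\sigma<\infty$ exactly when $\sum_k\sigma_k^{-2}<\infty$. Thus Theorem~\ref{th:pos} covers $(1+k)^\alpha$ for $\alpha>1/2$, and Theorem~\ref{th:neg} covers $0<\alpha\le1/2$. For $(1+k)^{1/2}(1+\log(1+k))^b$ with $b\ge0$, Theorem~\ref{th:pos} applies exactly when $b>1/2$. By \eqref{eq:sandwich}, it also covers $\exp(k^b)$ for $0<b<1$. In these families, it is the slowest rates that are not inherited.
\end{example}

\begin{example}\label{ex:lin}
For $\sigma_k=(1+k)^\alpha$ with $0<\alpha\le1/2$, a standard argument shows that the nonlinearity is essential. The quantity $\|x\|_\sigma^2$ is comparable to
\[
|x_0|^2+\int_{|\zeta|<1}|x'(\zeta)|^2(1-|\zeta|)^{1-2\alpha}\,dA(\zeta),
\]
where the prime denotes the derivative and $dA$ is area measure. By the product rule, a bounded $H$ has finite $\sigma$-gain exactly when $\int|H'x|^2(1-|\zeta|)^{1-2\alpha}dA$ is at most a constant times $\|x\|_\sigma^2$. Suppose that this holds and that the linear loop $v=Hv+d$ is stable. Then $(1-H)^{-1}$ is bounded in the disc, and its derivative is $(1-H)^{-2}H'$. So $(1-H)^{-1}$ has finite $\sigma$-gain, however large $g_\sigma(H)$ is.
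\end{example}

\subsection{Lurye systems with polynomially decaying memory}\label{sec:poly}

Theorem~\ref{th:neg} locates the threshold exactly, but it does not say how much of the rate is lost. If the weighted gain is only required to be finite, almost all of the exponent can be lost.

\begin{theorem}\label{th:exp}
For every $\epsilon\in(0,1)$ and $\beta\in(0,1/2)$, there is a real, scalar, strictly causal LTI system $H$ such that
\begin{itemize}
\item[(i)] $\|H\|_\infty\le\epsilon$, its impulse response is $O(1/k)$, and it has finite gain for each weight $(1+k)^\alpha$ with $0<\alpha<1/2$;
\item[(ii)] the solution of \eqref{eq:rect} has $\sum_k(1+k)^{2\beta}v_k^2=\infty$ and is not $O(k^{-1/2-\beta})$.
\end{itemize}
\end{theorem}

By Example~\ref{ex:lin}, replacing the rectifier with any constant gain in $[-1,1]$ makes the same loop stable for all the weights in (i).

\begin{proof}
Let $q$ be a large integer, $N=2^q$, and $L_j=q(8N)^j$ for $j\ge0$. Call $s\in\{\pm1\}^N$ \emph{flat} if $\|\sum_{i=1}^Ns_i\zeta^i\|_\infty\le C_0\sqrt{Nq}$. By the Salem--Zygmund inequality~\cite[Chapter~6]{Kahane}, there is an absolute constant $C_0\ge1$ for which a uniformly random $s$ is flat with probability at least $9/10$. Put
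\[
a=\frac1{176\,C_0\,q^{3/2}N^{1/2}},\qquad\psi_L=\frac{(1-\zeta^{2L})^2}{L(1-\zeta)},\qquad H=a\sum_{j\ge0}\psi_{L_j}\sum_{i=1}^Ns_{j,i}\zeta^{4iL_j},
\]
with flat vectors $(s_{j,i})_i$ to be chosen. The coefficients of $\psi_L$ are $1/L$ on $[0,2L)$ and $-1/L$ on $[2L,4L)$.

Firstly, we prove (i). Stage $j$ is supported in $[4L_j,L_{j+1})$, so the $k$th coefficient of $H$ is at most $8Na/k$ in modulus. At the frequency $\omega\in[-\pi,\pi]$, the modulus of $\psi_L$ is at most $\min\{4L|\omega|,2\pi/(L|\omega|)\}$. The sum of these bounds over $L=L_j$ is less than $11$. Hence $H$ and its partial sums have gain at most
\[
11aC_0\sqrt{Nq}=\frac1{16q}=:\gamma,
\]
and $\gamma\le\epsilon$ for large $q$.

For the weighted gain we use a comparison due to Stein~\cite{Stein}. Index time from $1$. The weighted and unweighted matrices of $H$ differ only at entries $(t,n)$ with $t>n$, and there by at most
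\[
\frac{8Na\,\big((t/n)^\alpha-1\big)}{t-n}\le8Na\,t^{\alpha-1}n^{-\alpha}.
\]
For $\alpha<1/2$, this triangular matrix is bounded by Schur's test with the vector $(n^{-1/2})$.

Secondly, we choose the signs. Let $A(t)=\sum_{k<t}|v_k|$, which is at least $1$ for $t\ge1$. Suppose that the stages before $j$ are fixed, with sum $\bar H$, and write $L=L_j$. They determine $A(t)$ for $t\le4L$. We claim that some flat choice at stage $j$ gives
\begin{equation}\label{eq:grow}
A(L_{j+1})\ge\frac{Na}{16q}\,A(L).
\end{equation}
Later stages do not affect this inequality. If $A(2L)\ge NA(L)$, any flat choice will do. Otherwise, since $N=2^q$, there is $t_*\in\{L+L/q,L+2L/q,\dots,2L\}$ with $A(t_*)\le2A(t_*-L/q)$.

Fix $i$ and arbitrary signs $s_{j,1},\dots,s_{j,i-1}$. Let $n=4iL$ and $W_i=[n,n+t_*)$. Signs after the $i$th do not affect $v$ on $W_i$. Let $v^\pm$ be the solutions for $s_{j,i}=\pm1$. They agree before time $n$, and stage $j$ has no lags below $4L$. On $W_i$, their difference $e=v^+-v^-$ therefore satisfies
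\[
e=f+\bar H(|v^+|-|v^-|),\qquad f_{n+t}=\frac{2a}L\,A(t+1).
\]
With all norms taken on $W_i$, we have $\|e-f\|\le\gamma\|e\|$, and hence $\|e-f\|\le2\gamma\|f\|$. Since $t_*\le2L$,
\[
\sum_{k\in W_i}|e_k-f_k|\le\sqrt{2L}\cdot2\gamma\cdot\sqrt{2L}\,\frac{2a}LA(t_*)=\frac{aA(t_*)}{2q}.
\]
The last $L/q$ samples of $f$ in $W_i$ sum to at least $aA(t_*)/q$. Thus $\sum_{W_i}|e_k|\ge aA(L)/(2q)$, and at least one of the two signs gives
\begin{equation}\label{eq:good}
\sum_{k\in W_i}|v_k|\ge\frac{aA(L)}{4q}.
\end{equation}
Now draw the $N$ signs at random. Each window satisfies \eqref{eq:good} with probability at least $1/2$. So at least $N/4$ windows do, with probability at least $1/3$. As $1/3+9/10>1$, some flat choice has this property. The windows are disjoint and lie before $L_{j+1}$, which proves \eqref{eq:grow}.

Finally, $Na/(16q)=N^{1/2}/(2816\,C_0q^{5/2})\ge2(8N)^{1/2-\beta}$ for large $q$. Therefore $A(L_j)/L_j^{1/2-\beta}\to\infty$. If either assertion in (ii) failed, we would have $A(t)=O(t^{1/2-\beta})$, by the Cauchy--Schwarz inequality or by direct summation. This is a contradiction.
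\end{proof}

\section{Conclusion}\label{sec:con}

For log-concave sub-exponential weights, the single quantity $C_\sigma$ decides how far the method of~\cite{SZK} extends. When it is finite, the existing test certifies the weighted gain for the uncertainties of Theorem~\ref{th:pos}. When it is infinite, a scalar rectifier loop shows that the weighted small-gain threshold is exact, even with an arbitrarily small unweighted loop gain. We have not treated weighted loop gain exactly equal to one, weights that are not log-concave, or the corresponding classification for pointwise decay bounds.

\begin{thebibliography}{99}
\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
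\bibitem{HS} B. Hu and P. Seiler, ``Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{BLPR} R. Boczar, L. Lessard, A. Packard, and B. Recht, ``Exponential stability analysis via integral quadratic constraints,'' arXiv:1706.01337.
\bibitem{SZK} L. Su, D. Zhao, and S. Z. Khong, ``On the exponential convergence of input-output signals of nonlinear feedback systems,'' arXiv:2206.01945, revised version.
\bibitem{CNW} J. Chover, P. Ney, and S. Wainger, ``Functions of probability measures,'' \emph{J. Analyse Math.}, vol.~26, 1973.
\bibitem{GLS} G. Gripenberg, S.-O. Londen, and O. Staffans, \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.
\bibitem{KL} E. Kerlin and A. Lambert, ``Strictly cyclic shifts on $\ell_p$,'' \emph{Acta Sci. Math. (Szeged)}, vol.~35, 1973.
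\bibitem{AHMR} A. Aleman, M. Hartz, J. E. McCarthy, and S. Richter, ``The Smirnov class for spaces with the complete Pick property,'' \emph{J. London Math. Soc.}, vol.~96, 2017; arXiv:1701.07476.
\bibitem{Salas} H. Salas, ``A note on strictly cyclic weighted shifts,'' \emph{Proc. Amer. Math. Soc.}, vol.~83, 1981.
\bibitem{Sun} Q. Sun, ``Localized nonlinear functional equations and two sampling problems in signal processing,'' \emph{Adv. Comput. Math.}, vol.~40, 2014; arXiv:1304.2664.
\bibitem{Sj} J. Sj\"ostrand, ``Wiener type algebras of pseudodifferential operators,'' \emph{S\'eminaire \'Equations aux D\'eriv\'ees Partielles}, \'Ecole Polytechnique, 1994--1995.
\bibitem{FRMP} M. Fazlyab, A. Ribeiro, M. Morari, and V. M. Preciado, ``Analysis of optimization algorithms via integral quadratic constraints: Nonstrongly convex problems,'' \emph{SIAM J. Optim.}, vol.~28, 2018.
\bibitem{Kaluza} T. Kaluza, ``\"Uber die Koeffizienten reziproker Potenzreihen,'' \emph{Math. Z.}, vol.~28, 1928.
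\bibitem{CSU} W. G. Cochran, J. H. Shapiro, and D. C. Ullrich, ``Random Dirichlet functions: Multipliers and smoothness,'' \emph{Canad. J. Math.}, vol.~45, 1993.
\bibitem{Kahane} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd~ed. Cambridge University Press, 1985.
\bibitem{Stein} E. M. Stein, ``Note on singular integrals,'' \emph{Proc. Amer. Math. Soc.}, vol.~8, 1957.
\end{thebibliography}

\end{document}
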